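\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\simplex}{\Delta_\Y}
\newcommand{\risk}[1]{\underline{#1}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\title{Linear Regret Bounds for Polyhedral Losses by Elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A surrogate regret bound converts a guarantee for the loss that a learner minimizes into a guarantee for the loss by which it is judged.
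Frongillo and Waggoner proved that this conversion is linear for every consistent polyhedral surrogate of a discrete target.
We give a short proof of their theorem from first principles.
Eliminating the surrogate prediction from a system of linear inequalities leaves finitely many label distributions, and one chain of inequalities extends the bound from these to all others.
The argument needs no level sets, vertices, duality, or existence of surrogate minimizers.
It yields the optimal constant and an inequality that holds label by label.
We also shorten the proof of the companion square-root lower bound for convex surrogates, and remove its smoothness assumption.
\end{abstract}

\section{Introduction}

Classification, ranking, and structured prediction are judged by a target loss $\ell$ with finitely many possible predictions.
Such losses are hard to optimize, so a learner usually fits a vector-valued hypothesis $h$ to a convex surrogate $L$ and decodes its output with a link $\psi$.
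The price of this substitution is measured in \emph{regret}, the expected loss in excess of the Bayes optimum.
One seeks a function $\zeta$ such that, for every hypothesis $h$ and data distribution $\D$,
\begin{equation}\label{eq:transfer}
  R_\ell(\psi\circ h;\D) \le \zeta\bigl(R_L(h;\D)\bigr).
\end{equation}
When $\zeta$ is linear, the target inherits any convergence rate proved for the surrogate.

The main theorem of Frongillo and Waggoner~\cite{fw} says that for polyhedral surrogates, those built from maxima of finitely many affine functions, consistency is all it takes.

\begin{theorem}[Linear bound \cite{fw}]\label{thm:upper}
If $L$ is polyhedral and $(L,\psi)$ is consistent for a discrete target $\ell$, then \eqref{eq:transfer} holds with $\zeta(t)=\alpha t$ for some constant $\alpha$.
\end{theorem}

Our contribution is a simpler proof.
Rather than compare a surrogate prediction $u$ with an optimal one, which depends on the label distribution, we improve it in a way that does not.
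For each target prediction $r$, we find a surrogate prediction $u'$ with
\begin{equation}\label{eq:labelwise}
  \ell(\psi(u))_y-\ell(r)_y \;\le\; \alpha\bigl(L(u)_y-L(u')_y\bigr)
  \qquad\text{for every label } y.
\end{equation}
Averaging over $y$ gives the theorem.
For polyhedral $L$, condition~\eqref{eq:labelwise} is a finite system of linear inequalities in the unknown $u'$.
Eliminating $u'$ leaves finitely many solvability conditions, and consistency supplies each of them.

The second result of~\cite{fw} is that curvature rules out a linear bound.
It too has a short proof, in which no differentiability is needed.

\begin{theorem}[Square-root bound]\label{thm:lower}
Let $L$ be convex and $\ell$ non-redundant.
Suppose that, for some label distribution with two optimal target predictions, the expected surrogate loss has a minimizer and is strongly convex near it.
Then every regret transfer $\zeta$ satisfies $\zeta(\epsilon)\ge c\sqrt\epsilon$ for some $c>0$ and all small $\epsilon$.
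\end{theorem}

Section~\ref{sec:upper} proves Theorem~\ref{thm:upper}, and Section~\ref{sec:lower} treats Theorem~\ref{thm:lower}.
Section~\ref{sec:constant} reads the best constant $\alpha$ off the first proof.

\subsection{Literature on linear regret bounds}

Regret bounds for binary classification, including the linear bound for hinge loss, go back to Zhang~\cite{zhang} and Bartlett, Jordan, and McAuliffe~\cite{bjm}.
Ramaswamy, Tewari, and Agarwal~\cite{rta} obtained linear bounds for particular polyhedral surrogates for classification with abstention.
More recently, Cao et al.~\cite{cao} and Mohri and Zhong~\cite{mz} designed smooth convex surrogates with linear bounds.
Further square-root lower bounds appear in~\cite{mmz,bt}.

The closest work is the original proof of Theorem~\ref{thm:upper}.
It has five ingredients:
(i) a linear bound holds at each fixed label distribution;
(ii) the simplex is covered by finitely many polytopes, called level sets, on each of which one surrogate prediction is optimal;
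(iii) each of these lies in a level set of the target;
(iv) both regrets are therefore linear on each of them;
and (v) a polytope is the convex hull of its finitely many vertices.
The substantial step, (ii), is imported from the embedding framework of Finocchiaro, Frongillo, and Waggoner~\cite{ffw19}.
The journal version of that framework~\cite{ffw24}, which also contains Theorem~\ref{thm:upper}, obtains its finite structure from attainment of polyhedral minima and the theory of power diagrams.
We keep the easy step (i), with its original proof.
Steps (ii)--(v) are replaced by Lemma~\ref{lem:elim}, proved here in a paragraph, and the display~\eqref{eq:chain}.

Our tools are classical.
Lemma~\ref{lem:elim} is Fourier--Motzkin elimination~\cite[\S12.2]{schrijver}, applied to what is known as the superprediction set of $L$~\cite{williamson}.
Studying calibration through sets of loss vectors is the approach of Tewari and Bartlett~\cite{tb} and Ramaswamy and Agarwal~\cite{ra}.
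Gopalan, Prabhakaran, and Tankala~\cite[Theorem~1.16]{gpt} characterize a different label-wise inequality in terms of Bayes risks; theirs compares losses under a suitably chosen randomized link, whereas \eqref{eq:labelwise} compares loss differences under a given link.
To our knowledge, the route to Theorem~\ref{thm:upper} through~\eqref{eq:labelwise} is new.

\section{Preliminaries}

We use the setting and notation of~\cite{fw}.

\paragraph{Targets and surrogates.}
Features lie in a nonempty measurable space $\X$, labels in a finite set $\Y$, and target predictions (or \emph{reports}) in a finite set $\R$.
We are given a target loss $\ell:\R\to\reals_+^\Y$, a surrogate loss $L:\reals^d\to\reals_+^\Y$, and a link $\psi:\reals^d\to\R$.
Thus $\ell(r)$ and $L(u)$ are vectors indexed by labels, and inequalities between such vectors are read coordinatewise.
The surrogate is \emph{polyhedral} if each $L(\cdot)_y$ is a maximum of finitely many affine functions.

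\paragraph{Regret and consistency.}
For a distribution $\D$ of $(X,Y)$ and a hypothesis $h:\X\to\reals^d$, let
\[
  R_L(h;\D)=\E\, L(h(X))_Y-\inf_{h'}\E\, L(h'(X))_Y ,
\]
and define $R_\ell(g;\D)$ likewise for $g:\X\to\R$.
All hypotheses, including $\psi\circ h$, are taken to be measurable.
A \emph{regret transfer} is a function $\zeta:\reals_+\to\reals_+$, continuous at $0$ with $\zeta(0)=0$, such that \eqref{eq:transfer} holds whenever $R_L(h;\D)$ is finite.
The pair $(L,\psi)$ is \emph{consistent} for $\ell$ if it has a regret transfer.

\subsection{Conditional regret and calibration}

Let $\simplex$ be the set of distributions on $\Y$, and $\delta_y$ the point mass at $y$.
For $p\in\simplex$, put
\begin{gather*}
  \risk{L}(p)=\inf_{u}\ip{p}{L(u)},\qquad
  R_L(u,p)=\ip{p}{L(u)}-\risk{L}(p),\\
  R_\ell(r,p)=\max_{r'\in\R}\ip{p}{\ell(r)-\ell(r')}.
\end{gather*}
Call $u$ \emph{bad for $p$} if $R_\ell(\psi(u),p)>0$.

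\begin{definition}[Calibrated]
The pair $(L,\psi)$ is \emph{calibrated at $p$} if there is $\eta>0$ such that $R_L(u,p)\ge\eta$ for every $u$ that is bad for $p$.
\end{definition}

The following standard reductions dispose of the features.
Appendix~\ref{app:prelim} verifies them.

\begin{observation}\label{obs}
(a) A regret transfer $\zeta$ satisfies $R_\ell(\psi(u),p)\le\zeta(R_L(u,p))$ for all $u,p$, and a consistent pair is calibrated at every $p$.

(b) If $L$ is continuous and $R_\ell(\psi(u),p)\le\alpha R_L(u,p)$ for all $u,p$, then $R_\ell(\psi\circ h;\D)\le\alpha R_L(h;\D)$ for all $h,\D$.
\end{observation}

\section{Upper Bound: Proof by Elimination}\label{sec:upper}

The proof has two parts.
\begin{enumerate}
\item Find finitely many distributions that decide whether a system $L(u')\le v$ has a solution $u'$.
\item Use calibration at these distributions to solve the system~\eqref{eq:labelwise}.
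\end{enumerate}

\subsection{Eliminating the surrogate report}

\begin{lemma}\label{lem:elim}
If $L$ is polyhedral, there are $q_1,\dots,q_m\in\simplex$ and $b_1,\dots,b_m\in\reals$ such that, for all $v\in\reals^\Y$,
\[
  L(u)\le v \text{ for some } u\in\reals^d
  \quad\iff\quad
  b_i\le\ip{q_i}{v} \text{ for all } i .
\]
\end{lemma}

\begin{proof}
The condition $L(u)\le v$ is a finite system of inequalities of the form
\[
  \ip{a}{u}+b\le\ip{q}{v},\qquad a\in\reals^d,\quad b\in\reals,\quad q\in\simplex,
\]
namely one with $q=\delta_y$ for each affine piece of each $L(\cdot)_y$.
Those with $a_d>0$ bound $u_d$ from above, and those with $a_d<0$ bound it from below.
So a suitable $u_d$ exists exactly when the inequalities with $a_d=0$ hold and each lower bound is at most each upper bound.
Each such comparison is, after scaling by a positive number, the convex combination of the two inequalities in which $u_d$ cancels.
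As $\simplex$ is convex, we obtain a finite system of the same form in $u_1,\dots,u_{d-1}$, whose coefficients do not depend on $v$.
After $d$ rounds, no coordinate of $u$ remains.
\end{proof}

\subsection{Linear transfer}

\begin{theorem}[Stronger version of Theorem~\ref{thm:upper}]\label{thm:upper-full}
Let $L$ be polyhedral.
Suppose $(L,\psi)$ is consistent for $\ell$, or merely calibrated at the distributions $q_1,\dots,q_m$ of Lemma~\ref{lem:elim}.
Then there is $\alpha>0$ such that:
\begin{enumerate}
\item[(a)] for all $u\in\reals^d$ and $r\in\R$, some $u'\in\reals^d$ satisfies $\ell(\psi(u))-\ell(r)\le\alpha\,(L(u)-L(u'))$;
\item[(b)] $R_\ell(\psi\circ h;\D)\le\alpha R_L(h;\D)$ for all $h$ and $\D$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Observation~\ref{obs}(a), the pair is calibrated at each $q_i$ in either case.
Let $\eta>0$ be a calibration constant valid for all of the finitely many $q_i$, let $C>0$ bound the values of $\ell$, and set $\alpha=C/\eta$.
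Then
\begin{equation}\label{eq:finite}
  R_\ell(\psi(u),q_i)\le\alpha R_L(u,q_i)\qquad\text{for all $u$ and $i$},
\end{equation}
since the left side is at most $C$, and whenever it is positive the right side is at least $C$.

Now fix $u$ and $r$, and let $v=L(u)-\frac1\alpha\bigl(\ell(\psi(u))-\ell(r)\bigr)$.
For each $i$,
\begin{equation}\label{eq:chain}
  \ip{q_i}{v}
  \;\ge\; \ip{q_i}{L(u)}-\tfrac1\alpha R_\ell(\psi(u),q_i)
  \;\ge\; \risk{L}(q_i)
  \;\ge\; b_i .
\end{equation}
The first step is the definition of $R_\ell$, and the second is~\eqref{eq:finite}.
The third holds because every loss vector $L(w)$ satisfies the inequalities of Lemma~\ref{lem:elim}.
By that lemma, some $u'$ has $L(u')\le v$, which is (a).

Given $u$ and any $p\in\simplex$, apply (a) to a report $r$ that is optimal for $p$:
\[
  R_\ell(\psi(u),p)=\ip{p}{\ell(\psi(u))-\ell(r)}
  \le\alpha\ip{p}{L(u)-L(u')}
  \le\alpha R_L(u,p).
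\]
Observation~\ref{obs}(b) now gives (b).
\end{proof}

\section{Lower bound}\label{sec:lower}

The precise hypotheses of Theorem~\ref{thm:lower} are as follows.

\begin{assumption}\label{ass}
(i) The target is non-redundant: every $r\in\R$ is the unique optimal report for some distribution.
(ii) Each $L(\cdot)_y$ is convex.
(iii) Some $p_0\in\simplex$ has at least two optimal target reports, and $\ip{p_0}{L(\cdot)}$ has a minimizer $u_0$ and is strongly convex on a neighborhood of $u_0$.
\end{assumption}

Parts (i) and (iii) come from~\cite{fw}, where the surrogate must also have a locally Lipschitz gradient.
Convexity is not listed in their Assumption~1, but their proof uses it to control the loss far from $u_0$.
It cannot simply be dropped, as an example in Appendix~\ref{app:lower} shows.

\begin{theorem}[Theorem~\ref{thm:lower} restated]\label{thm:lower-full}
Under Assumption~\ref{ass}, for every regret transfer $\zeta$ there are $c,\epsilon^*>0$ such that $\zeta(\epsilon)\ge c\sqrt\epsilon$ for all $\epsilon\in[0,\epsilon^*]$.
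\end{theorem}

We follow the plan of~\cite{fw}: keep the report $u_0$ and perturb $p_0$ by an amount $\lambda$, so that target regret is of order $\lambda$ while surrogate regret is $O(\lambda^2)$.
The original proof gets the second estimate by tracking the perturbed minimizer through its first-order conditions.
It is quicker to bound the optimal value directly, as is customary in perturbation analysis~\cite{bs}.
A step of length $t$ from $u_0$ costs order $t^2$ and gains at most order $\lambda t$, so the net gain is $O(\lambda^2)$.
The full proof is in Appendix~\ref{app:lower}.

\section{The optimal constant for polyhedral losses}\label{sec:constant}

The proof of Theorem~\ref{thm:upper-full} works for any $\alpha>0$ satisfying~\eqref{eq:finite}, so it loses nothing in the constant.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:upper-full}, the least $\alpha\ge0$ for which $\zeta(t)=\alpha t$ is a regret transfer is
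\[
  \alpha^*=\max_{1\le i\le m}\ \sup_{u\text{ bad for }q_i}\ \frac{R_\ell(\psi(u),q_i)}{R_L(u,q_i)},
  \qquad\text{where }\sup\emptyset=0 .
\]
\end{corollary}

\begin{proof}
Every $\alpha>\alpha^*$ satisfies~\eqref{eq:finite}, and hence $R_\ell(\psi(u),p)\le\alpha R_L(u,p)$ for all $u,p$.
Let $\alpha$ decrease to $\alpha^*$ and apply Observation~\ref{obs}(b).
No smaller constant works, by Observation~\ref{obs}(a) at the $q_i$.
\end{proof}

The same formula appears in~\cite[\S5.2]{fw}, with the vertices of the level sets in place of the $q_i$.
Elimination gives a mechanical way to find suitable distributions, as we illustrate on the example discussed there.

\paragraph{Classification with abstention.}
Let $\Y=\{-1,1\}^d$ and $\R=\Y\cup\{\bot\}$.
The target charges $0$ for the correct label, $1$ for a wrong one, and $\frac12$ for $\bot$.
The binary encoded predictions surrogate~\cite{rta} is $L(u)_y=\max\{0,1-y_1u_1,\dots,1-y_du_d\}$.
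Its link returns $\bot$ if some $|u_j|\le\frac12$, and the sign vector of $u$ otherwise.

The system $L(u)\le v$ reads $0\le v_y$ and $1-y_ju_j\le v_y$.
Eliminating $u_j$ gives $1\le\frac12(v_y+v_{y'})$ whenever $y_j\ne y'_j$.
So the $q_i$ are the point masses and the uniform distributions on two labels.
\begin{itemize}
\item At $\delta_y$ we have $\risk{L}=0$.
Linking to $\bot$ has target regret $\frac12$ and forces $L(u)_y\ge\frac12$, with equality at $u=y/2$.
Linking to a wrong label has target regret $1$ and forces $L(u)_y>\frac32$.
\item At $\frac12(\delta_y+\delta_{y'})$ we have $\risk{L}=1$, attained at $u=0$.
A bad $u$ links to a third label, for a target regret of $\frac12$.
Then $L(u)_y$ and $L(u)_{y'}$ both exceed $\frac32$, so the surrogate regret exceeds $\frac12$.
\end{itemize}
Hence $\alpha^*=1$, the constant found in~\cite{rta}.

\section{Discussion}

Polyhedrality enters the proof once: it makes the solvability of $L(u')\le v$ a matter of finitely many linear tests on $v$.
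These tests depend on $L$ alone, so one elimination serves for all targets and links.
Their number can be very large, and we make no claim that $\alpha^*$ is efficiently computable.
We have also not revisited the characterization of consistent links by separation in~\cite[\S5.1]{fw}.
The fixed-distribution estimates proved there with Hoffman constants can be inserted directly into~\eqref{eq:finite}.

\begin{thebibliography}{99}

\bibitem{bt} H.~Bao and A.~Takatsu. Proper losses regret at least 1/2-order. arXiv:2407.10417, 2024.

\bibitem{bjm} P.~L. Bartlett, M.~I. Jordan, and J.~D. McAuliffe. Convexity, classification, and risk bounds. \emph{Journal of the American Statistical Association}, 101(473):138--156, 2006.

\bibitem{bs} J.~F. Bonnans and A.~Shapiro. \emph{Perturbation Analysis of Optimization Problems}. Springer, 2000.

\bibitem{cao} Y.~Cao, H.~Bao, L.~Feng, and B.~An. Establishing linear surrogate regret bounds for convex smooth losses via convolutional Fenchel--Young losses. In \emph{NeurIPS}, 2025. arXiv:2505.09432.

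\bibitem{ffw19} J.~Finocchiaro, R.~Frongillo, and B.~Waggoner. An embedding framework for consistent polyhedral surrogates. In \emph{NeurIPS}, 2019.

\bibitem{ffw24} J.~Finocchiaro, R.~Frongillo, and B.~Waggoner. An embedding framework for the design and analysis of consistent polyhedral surrogates. \emph{Journal of Machine Learning Research}, 25(63):1--60, 2024.

\bibitem{fw} R.~Frongillo and B.~Waggoner. Surrogate regret bounds for polyhedral losses. In \emph{NeurIPS}, 2021. arXiv:2110.14031.

\bibitem{gpt} P.~Gopalan, M.~Prabhakaran, and P.~Tankala. Universal hardness from masking channels. arXiv:2611.05296, 2026.

\bibitem{mmz} A.~Mao, M.~Mohri, and Y.~Zhong. A universal growth rate for learning with smooth surrogate losses. In \emph{NeurIPS}, 2024.

\bibitem{mz} M.~Mohri and Y.~Zhong. Linear-core surrogates: Smooth loss functions with linear rates for classification and structured prediction. arXiv:2604.27742, 2026.

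\bibitem{ra} H.~G. Ramaswamy and S.~Agarwal. Convex calibration dimension for multiclass loss matrices. \emph{Journal of Machine Learning Research}, 17(14):1--45, 2016.

\bibitem{rta} H.~G. Ramaswamy, A.~Tewari, and S.~Agarwal. Consistent algorithms for multiclass classification with an abstain option. \emph{Electronic Journal of Statistics}, 12(1):530--554, 2018.

\bibitem{schrijver} A.~Schrijver. \emph{Theory of Linear and Integer Programming}. Wiley, 1986.

\bibitem{tb} A.~Tewari and P.~L. Bartlett. On the consistency of multiclass classification methods. \emph{Journal of Machine Learning Research}, 8:1007--1025, 2007.

\bibitem{williamson} R.~C. Williamson. The geometry of losses. In \emph{COLT}, 2014.

\bibitem{zhang} T.~Zhang. Statistical behavior and consistency of classification methods based on convex risk minimization. \emph{Annals of Statistics}, 32(1):56--85, 2004.

\end{thebibliography}

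\appendix

\section{Omitted Proofs: Preliminaries}\label{app:prelim}

\begin{proof}[Proof of Observation~\ref{obs}]
(a) Take $X$ constant, $Y\sim p$, and $h\equiv u$.
Then \eqref{eq:transfer} becomes $R_\ell(\psi(u),p)\le\zeta(R_L(u,p))$.
Since $\R$ is finite, all positive values of $R_\ell(\cdot,p)$ are at least some $\kappa>0$.
Choose $\eta>0$ with $\zeta<\kappa$ on $[0,\eta)$.
Every $u$ that is bad for $p$ then has $R_L(u,p)\ge\eta$.

(b) Let $p_x$ be the conditional distribution of $Y$ given $X=x$, and let $w_1,w_2,\dots$ be dense in $\reals^d$.
By continuity, $\risk{L}(p)=\inf_k\ip{p}{L(w_k)}$, a bounded measurable function of $p$.
Every hypothesis has expected loss at least $\E\,\risk{L}(p_X)$.
For $\epsilon>0$, the map sending $x$ to the first $w_k$ with $\ip{p_x}{L(w_k)}<\risk{L}(p_x)+\epsilon$ is measurable and comes within $\epsilon$ of this value.
Thus $R_L(h;\D)=\E\, R_L(h(X),p_X)$.
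Enumerating $\R$ instead gives $R_\ell(\psi\circ h;\D)=\E\, R_\ell(\psi(h(X)),p_X)$.
Now take expectations in the assumed inequality.
\end{proof}

\section{Omitted Proofs: Lower Bound}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower-full}]
Choose $r\ne\psi(u_0)$ optimal for $p_0$, and a distribution $p_1$ for which $r$ is uniquely optimal.
Let $p_\lambda=(1-\lambda)p_0+\lambda p_1$ and $a=\ip{p_1}{\ell(\psi(u_0))-\ell(r)}>0$.
For $\lambda\in[0,1]$,
\begin{equation}\label{eq:target-linear}
  R_\ell(\psi(u_0),p_\lambda)\ge\ip{p_\lambda}{\ell(\psi(u_0))-\ell(r)}\ge a\lambda .
\end{equation}

Write $f_\lambda(u)=\ip{p_\lambda}{L(u)-L(u_0)}$ and $t=\|u-u_0\|_2$.
Strong convexity near the minimizer $u_0$ gives $\mu,\rho>0$ with $f_0(u)\ge2\mu t^2$ for $t\le\rho$.
A subgradient of $f_1$ at $u_0$ gives $G>0$ with $f_1(u)\ge-Gt$.
Hence, for $0\le\lambda\le\lambda^*:=\min\{\frac12,\mu\rho/G\}$ and $t\le\rho$,
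\[
  f_\lambda(u)\ge\mu t^2-\lambda Gt\ge-K\lambda^2,\qquad K:=\frac{G^2}{4\mu}.
\]
The middle expression is nonnegative at $t=\rho$.
Since $f_\lambda$ is convex and vanishes at $u_0$, it is nonnegative for all $t\ge\rho$.
Therefore
\[
  \varphi(\lambda):=R_L(u_0,p_\lambda)=-\inf_u f_\lambda(u)\le K\lambda^2
  \qquad(0\le\lambda\le\lambda^*).
\]

The function $\varphi$ is finite, nonnegative, and convex on $[0,1]$.
So it is continuous on $(0,1)$, and also at $0$ by the last bound.
Observation~\ref{obs}(a) and \eqref{eq:target-linear} give $\zeta(\varphi(\lambda))\ge a\lambda$.
In particular $\epsilon^*:=\varphi(\lambda^*)$ is positive, because $\zeta(0)=0$.
Each $\epsilon\in[0,\epsilon^*]$ equals $\varphi(\lambda)$ for some $\lambda\in[0,\lambda^*]$, and then $\zeta(\epsilon)\ge a\lambda\ge a\sqrt{\epsilon/K}$.
\end{proof}

\paragraph{Why convexity is assumed.}
Take $0$-$1$ loss on $\Y=\{-1,1\}$, the smooth surrogate $L(u)_y=1-y\sin u+\cos^2u$, and the link $\psi(u)=\operatorname{sign}(\sin u)$, with $\operatorname{sign}(0)=1$.
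If $p$ has mean $s$, the expected loss is $1-s\sin u+\cos^2u$, with minimum $1-|s|$.
The point $u_0=\pi/2$ is a minimizer for $s=0$, and the second derivative there is $2+s\ge1$ for every $s$.
So parts (i) and (iii) of Assumption~\ref{ass} hold.
Yet a bad $u$ has $s\sin u\le0$, so $R_L(u,p)\ge|s|=R_\ell(\psi(u),p)$, and $\zeta(t)=t$ is a regret transfer.

\end{document}
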